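# Plant-Independent Margins of Optimal Sequence-Based LQG Control over TCP-like Networks with Bounded Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal sequence-based LQG controller for TCP-like networks is computed from a delay distribution that, in practice, is only an estimate. We ask what relative error in this distribution the controller tolerates for all plants at once. The design assumes independent, identically distributed, nonconstant delays, an exact plant model, and a zero default input. If every sequence arrives before it expires, we prove explicit cost and stability margins that depend only on the design distribution. If the actuator buffer can run empty, no such margin exists. For delays that take two adjacent values within the sequence length, we determine the stability margins exactly. In that case, the stationary controller stabilizes every plant under every pattern of the two delays if and only if the design probability of the longer delay exceeds 1/4.

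## 1 INTRODUCTION

A control loop that is closed over a general-purpose network has to cope with packets that arrive late or never. In sequence-based control, each packet therefore carries inputs for several time steps, and the actuator plays the newest sequence it has received [1], [2]. For networks with instantaneous acknowledgements, Fischer, Hekler, Dolgov, and Hanebeck [3] derived the optimal LQG controller of this kind.

That controller relies on the delay probabilities. It cannot know which of the packets in transit will be applied, so it weighs the possibilities against each other. If the delays are bounded, one can avoid this dependence by holding every packet until the maximal delay has passed [4], but this gives up optimality. It is thus natural to ask whether the optimal controller comes with any guarantee when its delay probabilities are wrong.

One line of earlier work answers such questions plant by plant. Conditions for bounded cost under the correct distribution are given in [5], and [6] gives stability tests for sequence-based control with uncertain delay probabilities. For Markovian Jump Linear Systems, [7] bounds the loss caused by an incorrect transition matrix. Both the admissible error and the bound depend on the system matrices and on the decay rate of the optimal loop.

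Another line treats pure packet losses with an estimated loss rate [8], [9]. Overestimating the rate is safe [9]. However, the tolerable underestimation vanishes, and the required number of channel samples diverges, as the plant approaches the limit of stabilizability.

Guarantees that hold for all plants are classical for gain errors. They exist for the continuous-time LQ regulator [10], become plant-dependent in discrete time [11], and fail for LQG control [12].

In this paper, we show that the controller of [3] has a plant-independent margin against relative errors in the delay probabilities exactly when its buffer cannot run empty (Theorems 1 and 2). The reason is that, in this case, optimality alone forces the deviation from the ideal LQ feedback to decay at a rate fixed by the network. For two adjacent delay values, this rate is attained, and we obtain the exact stability margins (Theorem 3). These also locate the onset of the heavy tails known from systems with multiplicative noise [13]. To our knowledge, no plant-independent margin for this controller was known.

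The decay argument bounds a total cost by a multiple of its initial part. This idea is familiar as hole filling [14] and from receding horizon control [15]. Our contribution is that such a bound holds with a constant independent of the plant, even with packets in transit.

### 1.1 Notation

The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $\delta_j$ is the point mass at $j$. For finite sequences of vectors, $\langle a,b\rangle=\sum_t a_t^{\rm T}b_t$ and $\|a\|^2=\langle a,a\rangle$. The symbols $\mathrm E$ and $\mathrm{Prob}$ refer to the design distribution, and a prime marks the actual network. Delays are called white if they are independent and identically distributed.

### 1.2 Outline

Sec. 2 states the problem. Sec. 3 derives the margin and its converse, and sec. 4 solves the case of two adjacent delays. Sec. 5 evaluates the formulas, and sec. 6 concludes.

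## 2 SYSTEM SETUP & PROBLEM FORMULATION

We use the setup of [3] with default input zero. The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$

where the initial state and the zero-mean white noises are Gaussian and mutually independent. Measurements reach the controller over an independent link that may delay or lose them.

At time $s$, the controller sends $U_s=(u_{s|s},\dots,u_{s+N|s})$, which is delayed by $\tau_s$ steps. Delays above $N$ have the same effect as a loss. We represent all of them by $\tau_s=N+1$ and put $u_{t|s}=0$ for $t>s+N$. The actuator applies

$$u_t=u_{t|\sigma_t},\qquad \sigma_t=\max\{s: s+\tau_s\le t\},$$

where $U_{-1}=0$ and $\tau_{-1}=0$ describe the initial buffer. Through the acknowledgements, the age $\theta_t=t-\sigma_t$ is known to the controller at time $t+1$. The cost is the expectation of

$$x_K^{\rm T}Q_Kx_K+\sum_{t=0}^{K-1}\left(x_t^{\rm T}Q_tx_t+u_t^{\rm T}R_tu_t\right),\qquad Q_t\succeq0,\quad R_t\succ0 .$$

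The design assumes white delays with distribution $f=(f_0,\dots,f_{N+1})$. By [3, Theorem 1], the optimal law $\mu_f$ is linear in the conditional mean $\hat x_k$ of the state and in the earlier sequences. Its gains depend on $\theta_{k-1}$. They are obtained by dynamic programming and do not depend on the noise statistics.

Let $d<D$ be the smallest and largest delays of positive probability, and let $f_{\min}$ be the smallest positive entry of $f$. We define

$$\pi=\prod_{j=1}^{D}\mathrm{Prob}[\tau_0\ge j],\qquad \lambda=\frac{1-\sqrt\pi}{1+\sqrt\pi},\qquad M=2D-d-1,\qquad \varrho=\lambda^{1/M}.\tag{1}$$

**Remark 1.** The number $\pi\in(0,1)$ is the steady-state probability of the maximal age $D$. The buffer can run empty if and only if $D=N+1$.

The actual delays may follow a different law. We always assume that they are independent of the initial state, the noises, and the measurement link. The actual link is called *$\kappa$-dominated* if

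$$\mathrm{Prob}'[\tau_k=j\mid\tau_0,\dots,\tau_{k-1}]\le\kappa f_j\qquad\text{for all }k,j .\tag{2}$$

This permits correlated and nonstationary delays, but no delay values outside the support of $f$.

Let $J^0$ be the optimal cost when all control packets arrive immediately. The *excess cost* of a law $\mu$ is its cost minus $J^0$. We write it as $\Delta'(\mu)$ on the actual link and as $\Delta_g(\mu)$ on a white link with distribution $g$.

Our problem is to find $\kappa>1$ and $\Gamma<\infty$, depending only on $f$, such that $\Delta'(\mu_f)\le\Gamma\Delta_f(\mu_f)$ on all $\kappa$-dominated links. The bound has to hold for all plants, weights, horizons, noise statistics, and measurement links.

For statements about stability, the weights are constant, $(A,B)$ is stabilizable, and $(A,Q)$ is detectable. The *stationary controller* is the limit of $\mu_f$ as $K\to\infty$, with $Q_K$ equal to the stabilizing solution $S$ of the ordinary Riccati equation. Lemma 2 shows that it exists if $D\le N$.

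A *response* is the noise-free loop with known state, started at some time $k$ from $x_k=x$ with all earlier sequences equal to zero. For $m\ge2$, the loop is *$m$-stable* if there are $c$ and $\beta<1$ such that all responses satisfy $\mathrm E'|x_t|^m\le c\beta^{t-k}|x|^m$.

## 3 DERIVATION OF THE GUARANTEED MARGIN

We first write the optimal loop as an orthogonal projection. We then derive its decay rate and the margin, and finally treat buffers that can run empty. Two lemmas are proved at the end of the section.

### 3.1 System Modeling

The applied inputs are known to the controller, so their effect can be subtracted from the state and the measurements. Hence,

$$\hat x_0=\nu_0,\qquad \hat x_{k+1}=A\hat x_k+Bu_k+\nu_{k+1},$$

where the corrections $\nu_k$ and the errors $x_k-\hat x_k$ are those of the uncontrolled plant. They are independent of the delays $\tau_s$, and $\nu_1,\nu_2,\dots$ are martingale differences.

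Let $S_t$ solve the ordinary Riccati recursion with $S_K=Q_K$. Put $\Sigma_t=R_t+B^{\rm T}S_{t+1}B$ and $F_t=-\Sigma_t^{-1}B^{\rm T}S_{t+1}A$. Completing squares gives, on every link,

$$\Delta'(\mu)=\mathrm E'\|e\|^2,\qquad e_t=\Sigma_t^{1/2}(u_t-F_t\hat x_t).\tag{3}$$

We call $e$ the *residual*.

Under $\mu_f$, the residual is the sum of the residuals of the responses to $\nu_0,\nu_1,\dots$. Given the delays, these are orthogonal. It therefore suffices to prove each cost inequality for a single response. By the same superposition, an $m$-stable loop has a bounded $m$-th state moment whenever the estimation error has one.

We now consider the noise-free loop under the design distribution. Let

$$\mathcal F_r=\sigma\big(\min(\tau_s,r-s):s<r\big)$$

record all arrivals before time $r$. Given $\mathcal F_r$, the delays remain independent, and the law of the future ages depends only on $\theta_{r-1}$. Thus, by dynamic programming, $\mu_f$ is optimal from every time and state among all laws adapted to $(\mathcal F_r)$.

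The residual is an affine function of the applied inputs. Its linear part $\Lambda$ is block lower triangular, with invertible diagonal blocks $\Sigma_t^{1/2}$. Let $\mathcal H_r$ be the linear space of input processes generated by the packets $s\ge r$,

$$h_t=\sum_{s\ge r}\mathbf 1\{\sigma_t=s\}\,\phi_{t,s},$$

where $\phi_{t,s}$ is $\mathcal F_s$-measurable and vanishes for $t>s+N$.

For a deterministic sequence $a$, let $\Xi_ra$ be the unique element of $a+\Lambda\mathcal H_r$ with the smallest mean square norm. It is characterized by

$$\mathrm E\langle\Xi_ra,\Lambda h\rangle=0\qquad\text{for all }h\in\mathcal H_r .\tag{4}$$

Averaging over $(\tau_s)_{s<r}$ maps $\mathcal H_r$ into itself and does not increase the norm. Therefore, $\Xi_r$ is a random matrix that depends only on $(\tau_s)_{s\ge r}$. Moreover, $\mathcal H_r$ is closed under multiplication by $\mathcal F_r$-measurable scalars. Hence, (4) and $\Xi_ra-a\in\Lambda\mathcal H_r$ remain true for $\mathcal F_r$-measurable $a$.

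This projection does not yet account for older packets in transit. Lemma 1 shows that, given $\mathcal F_k$, the optimal residual from time $k$ on is

$$e=\sum_{r=k}^{k+D-1}\Xi_ra^r,\tag{5}$$

where $a^r$ is $\mathcal F_r$-measurable and the summands are orthogonal at each time.

At the start of a response, only the first summand is present. A response thus depends only on the delays from its starting time on. These again satisfy (2), so we may let every response start at time $0$.

### 3.2 Decay of the Residual

Assume $D\le N$. Let $\psi=\Xi_ra$ with deterministic $a$. We use three facts.

First, no packet $s\ge r$ arrives before time $r+d$. Hence, $\psi_t=a_t$ for $t<r+d$.

Second, every deterministic input sequence supported on $t\ge r+D$ belongs to $\mathcal H_r$. Indeed, at these times $\sigma_t\ge r$ and $t-\sigma_t\le N$, so it suffices to write the same values into all packets. The matrix $\Lambda$ maps these sequences onto themselves. By (4), $\mathrm E\psi_t=0$ for $t\ge r+D$. Choosing $\Lambda h=\psi-a$ in (4) now yields

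$$\sum_{t\ge r+d}\mathrm E|\psi_t|^2=\sum_{r+d\le t<r+D}a_t^{\rm T}\,\mathrm E\psi_t .\tag{6}$$

Third, the event $O=\{\tau_{r+i}\ge D-i\text{ for }0\le i<D\}$ has probability $\pi$. On $O$, no packet $s\ge r$ arrives before time $r+D$. Therefore, $a_t=\mathrm E\{\mathbf 1_O\psi_t\}/\pi$ for $t<r+D$.

In a real Hilbert space, the quadratic form $X\mapsto\langle X,Y\rangle\langle X,Z\rangle$ is at most $\frac12(\langle Y,Z\rangle+\|Y\|\|Z\|)\|X\|^2$. This is Buzano's inequality [16]. We apply it in $L^2$ to each component of $\psi_t$, with $Y=\mathbf 1_O$ and $Z=1$, and obtain for $t<r+D$

$$a_t^{\rm T}\,\mathrm E\psi_t\le\frac{\pi+\sqrt\pi}{2\pi}\,\mathrm E|\psi_t|^2=\frac{\mathrm E|\psi_t|^2}{1-\lambda}.$$

Inserting this into (6) and rearranging gives

$$\sum_{t\ge r+D}\mathrm E|\psi_t|^2\le\lambda\sum_{t\ge r+d}\mathrm E|\psi_t|^2 .\tag{7}$$

The plant has dropped out of this inequality.

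Since $\Xi_r$ is independent of $\mathcal F_r$, (7) applies to each summand of (5). In that sum, $r+D\le k+2D-1$ and $r+d\ge k+d$. Write $T_k=\sum_{t\ge k}\mathrm E|e_t|^2$ for a response. Orthogonality then gives $T_{k+2D-1}\le\lambda T_{k+d}$ for every $k\ge0$, and hence

$$T_{d+iM}\le\lambda^iT_0,\qquad i=0,1,2,\dots\tag{8}$$

### 3.3 Calculation of the Margin

We continue with $D\le N$. The residual $e_t$ depends only on the first $n_t=\max(t-d+1,0)$ delays. By (8), the times with $n_t>iM$ carry at most the fraction $\lambda^i$ of $T_0$. For every nonnegative, nondecreasing function $\varphi$, summation by parts therefore gives

$$\sum_t\varphi(n_t)\,\mathrm E|e_t|^2\le T_0\,(1-\lambda)\sum_{i\ge0}\lambda^i\varphi\big((i+1)M\big).\tag{9}$$

For $1\le\kappa<1/\varrho$, put

$$\Gamma=\frac{(1-\lambda)\kappa^M}{1-\lambda\kappa^M},\qquad \Gamma_-=\frac{1-\lambda}{\kappa^M-\lambda}.\tag{10}$$

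**Cost.** Let $\ell_t$ be the likelihood ratio of the actual law to the design law on the first $n_t$ delays. By (2), $\ell_t\le\kappa^{n_t}$. Thus, (9) with $\varphi(n)=\kappa^n$ shows that $\mathrm E'\|e\|^2\le\Gamma T_0$.

**Suboptimality.** Let the actual link be white with $f_j/\kappa\le g_j\le\kappa f_j$. Let $e^g$ be the residual of the same response under $\mu_g$, and put $\tilde e=e-e^g$. The supports of $f$ and $g$ agree, so $\tilde e\in\Lambda\mathcal H_0$ for both distributions. Optimality gives $\mathrm E\langle\tilde e,e\rangle=0$ and $\mathrm E'\langle\tilde e,e^g\rangle=0$. Consequently,

$$G:=\mathrm E'\|e\|^2-\mathrm E'\|e^g\|^2=\mathrm E'\|\tilde e\|^2=\sum_t\mathrm E\{(\ell_t-1)\,\tilde e_t^{\rm T}e_t\}.$$

We apply the Cauchy–Schwarz inequality, and then (9) with $\varphi(n)=\kappa^n+\kappa^{-n}-2$. This gives

$$G\le\sum_t\mathrm E\Big\{\frac{(\ell_t-1)^2}{\ell_t}|e_t|^2\Big\}\le(\Gamma+\Gamma_--2)\,T_0,$$

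where

$$\Gamma+\Gamma_--2=\frac{(1+\lambda)(\kappa^M-1)^2}{(1-\lambda\kappa^M)(\kappa^M-\lambda)}\le2(\Gamma-1)^2 .$$

Furthermore, (9) with $\varphi(n)=1-\kappa^{-n}$ yields $\mathrm E'\|e\|^2\ge\Gamma_-T_0$. Subtracting $G$, we obtain $\mathrm E'\|e^g\|^2\ge(2-\Gamma)T_0$.

**Stability.** By Lemma 2, we can let $K\to\infty$ in (8). The stationary controller therefore satisfies

$$\mathrm E|e_t|^2\le c\,\varrho^t|x|^2\tag{11}$$

with a plant-dependent constant $c$. Every possible outcome of the first $n_t$ delays has design probability at least $f_{\min}^{n_t}$. Hence, $|e_t|^2\le f_{\min}^{-n_t}\mathrm E|e_t|^2$ holds pointwise, and

$$\mathrm E'|e_t|^m\le\kappa^{n_t}f_{\min}^{-n_t(m/2-1)}\big(\mathrm E|e_t|^2\big)^{m/2}.$$

Geometric decay carries over from the residual to the state, because $x_{t+1}=(A+BF)x_t+B\Sigma^{-1/2}e_t$ and $\rho(A+BF)<1$.

We have proved the following result.

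**Theorem 1.** *Let $d<D\le N$ and $1\le\kappa<1/\varrho$, with $\varrho$ and $\Gamma$ as in (1) and (10). Then the following statements hold for every plant.*

1. *On every $\kappa$-dominated link, $\Delta'(\mu_f)\le\Gamma\,\Delta_f(\mu_f)$.*
2. *If $\Gamma<2$ and the link is white with $f_j/\kappa\le g_j\le\kappa f_j$ for all $j$, then*
$$\Delta_g(\mu_f)\le\Big(1+\frac{2(\Gamma-1)^2}{2-\Gamma}\Big)\Delta_g(\mu_g).$$
3. *For constant weights and a stabilizable, detectable plant, the stationary loop is $2$-stable on every $\kappa$-dominated link. It is $m$-stable for all $m\ge2$ with $\kappa\varrho^{m/2}<f_{\min}^{m/2-1}$, which includes some $m>2$.*

**Remark 2.** One delay histogram suffices for all plants. Let $f$ be the empirical distribution of $n$ independent samples from a distribution $g$ with $d<D\le N$, and let $\pi_g$ be the value of $\pi$ for $g$. Put

$$\eta=\Big(\frac{3\ln(2(D+1)/\delta)}{n\,g_{\min}}\Big)^{1/2}.$$

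If $\eta<1$, the Chernoff bound gives $|f_j-g_j|\le\eta g_j$ for all $j$ with probability at least $1-\delta$. Take $\kappa=1/(1-\eta)$. Since $M<2D$ and $1-\lambda\ge\sqrt\pi\ge(1-\eta)^{D/2}\sqrt{\pi_g}$, we have $\Gamma-1=O(D\eta/\sqrt{\pi_g})$ once this ratio is small. For $0<\epsilon\le1$, part 2 therefore shows that

$$n=O\Big(\frac{D^2\ln(2(D+1)/\delta)}{\epsilon\,\pi_g\,g_{\min}}\Big)$$

samples make the excess cost optimal within a factor $1+\epsilon$ for all plants simultaneously, with probability at least $1-\delta$. The implied constant is absolute.

### 3.4 Buffers That Can Run Empty

Now let $D=N+1$. Consider the plant

$$\xi_{t+D}=\alpha\xi_t+u_t,\qquad x_t=(\xi_t,\dots,\xi_{t+D-1}),\qquad\alpha>0,\tag{12}$$

with stage cost $\xi_t^2+u_t^2$ and a fixed terminal weight. For its noisy version, take $C=I$, unit covariances, and an ideal measurement link.

At a time $t\ge N$, the buffer is empty exactly if $\tau_{t-j}>j$ for $j=0,\dots,N$. This event has probability $\pi$, and the events at times $t,t+D,t+2D,\dots$ are independent.

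The law $u_{t|s}=-\alpha\xi_t$ is admissible for a response, because $\xi_s,\dots,\xi_{s+N}$ are the components of $x_s$. It gives $\mathrm E\xi_{t+D}^2=\alpha^2\pi\,\mathrm E\xi_t^2$ for $t\ge N$. If $\alpha^2\pi<1$, every response therefore has a cost bounded independently of $K$, and $\Delta_f(\mu_f)=O(K)$.

Conversely, on a white link $g$, the buffer is empty at all times $N,N+D,\dots,N+(i-1)D$ with probability $\pi_g^i$. For every control law, with or without noise, this implies

$$\mathrm E'|\xi_{N+iD}|^m\ge(\alpha^m\pi_g)^i\,\mathrm E|\xi_N|^m .\tag{13}$$

For any $\kappa>1$, the link $g=(1-\eta)f+\eta\delta_{N+1}$ is $\kappa$-dominated for small $\eta>0$, and $\pi_g>\pi$. Choosing $1/\pi_g<\alpha^2<1/\pi$ makes the cost on $g$ grow exponentially. For $m>2$, choosing $\pi^{-1/m}<\alpha<\pi^{-1/2}$ excludes $m$-stability on $f$ itself.

One direction of error remains safe for every $D$. Suppose that $f_0>0$, fix a deterministic $a$, and put

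$$W_j=\mathrm E\{\|\Xi_ka\|^2\mid\tau_k=j\}$$

for $j$ in the support of $f$. For such a $j\ge1$, modify the minimizer in two ways. Set the first $j$ entries of packet $k$ to zero, and compute all later packets as if its delay were $\max(\tau_k,j)$.

This law is adapted, and it applies the inputs that the minimizer would apply for the delay $\max(\tau_k,j)$. Optimality gives $\mathrm EW_{\max(\tau_k,j)}\ge\mathrm EW_{\tau_k}$, that is,

$$W_j\ge\mathrm E\{W_{\tau_k}\mid\tau_k<j\}.$$

By induction, $W_j\ge W_0$ for all $j$ in the support.

Let $V_k=\mathrm E\{\sum_{t\ge k}|e_t|^2\mid\mathcal F_k\}$ be the design cost-to-go. By Lemma 1, only the first summand of (5) is present on $\{\tau_k=0\}$. Together with orthogonality, this gives

$$\mathrm E\{|e_k|^2+V_{k+1}\mid\mathcal F_k,\tau_k=0\}\le V_k .$$

On the white link $g=(1-\eta)f+\eta\delta_0$, packets already in transit have the same conditional delay distribution as under $f$. Each transition is thus a mixture of the design transition and the design transition conditioned on $\tau_k=0$. It follows that $\mathrm E'\{|e_k|^2+V_{k+1}\mid\mathcal F_k\}\le V_k$, and summation gives $\mathrm E'\|e\|^2\le V_0$.

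These findings are collected in the next theorem.

**Theorem 2.**

1. *Let $d<D=N+1$. For every $\kappa>1$, there are a time-invariant plant and a white $\kappa$-dominated link $g$ such that $\Delta_f(\mu_f)=O(K)$, while every control law has exponentially growing cost on $g$.*
2. *Let $d<D=N+1$. For every $m>2$, there is a time-invariant plant with $\Delta_f(\mu_f)=O(K)$ that no control law makes $m$-stable on $f$.*
3. *For any $D$, if $f_0>0$ and $g=(1-\eta)f+\eta\delta_0$ with $0\le\eta\le1$, then $\Delta_g(\mu_f)\le\Delta_f(\mu_f)$ for every plant.*

Part 3 extends the known safety of an overestimated loss rate [9] to sequences and delays. It remains to prove the two lemmas.

**Lemma 1.** *Let $1\le D\le N+1$. Condition on an atom of $\mathcal F_k$, and fix $x_k$ and the earlier sequences. Then the optimal residual has the form (5) with $\mathcal F_r$-measurable $a^r$, and*

$$\mathrm E\{(\Xi_sa^s)_t^{\rm T}(\Xi_ra^r)_t\}=0\qquad\text{for all }t\text{ and }s\ne r .$$

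*For $r>k$, the sequence $a^r$ vanishes on $\{\tau_k=0\}$. It vanishes identically if all earlier sequences are zero.*

**Proof.** We define a reference law recursively. For $r\ge k$, let $u^r=(u^r_t)_{t\ge k}$ be the inputs that would be applied if no packet $s\ge r$ ever arrived. Put $b^r=\mathrm E\{u^r\mid\mathcal F_r\}$, and let packet $r$ carry $u_{t|r}=b^r_t$. This is admissible, since $b^r_t=0$ for $t\ge r+N$. Then

$$u^{r+1}_t=\mathbf 1\{r+\tau_r\le t\}\,b^r_t+\mathbf 1\{r+\tau_r>t\}\,u^r_t .\tag{14}$$

Let $\mathcal G_s=\mathcal F_s\vee\sigma(\tau_{s'}:s'\ge s)$. We claim that

$$\mathrm E\{u^r\mid\mathcal G_s\}=\mathrm E\{b^r\mid\mathcal G_s\}=b^s\qquad\text{for }k\le s\le r .\tag{15}$$

For $r=s$, this holds because $u^s$ depends only on delays of packets before $s$. If (15) holds for $r$, then (14) gives $\mathrm E\{u^{r+1}\mid\mathcal G_s\}=b^s$, because $\tau_r$ is $\mathcal G_s$-measurable.

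The delays are independent, and for each single packet, the information in $\mathcal F_{r+1}$ and in $\mathcal G_s$ is nested. The two conditional expectations therefore commute. This gives $\mathrm E\{b^{r+1}\mid\mathcal G_s\}=\mathrm E\{b^s\mid\mathcal F_{r+1}\}=b^s$ and proves (15).

Packet $k-1$ has arrived by time $r^*=k+D-1$. For $t\ge r^*$, all $u^r_t$ thus equal the constant $u_{t|k-1}$. For $t<r^*$, the vector $u^{r^*}_t$ is the applied input, which is $\mathcal F_{r^*}$-measurable. Hence, the reference law applies exactly the sequence $b^{r^*}$.

Let $a^k$ be the residual produced by the deterministic inputs $b^k$, and put $a^r=\Lambda(b^r-b^{r-1})$ for $k<r\le r^*$. The reference law has the residual $\sum_ra^r$, and (15) gives

$$\mathrm E\{a^r\mid\mathcal G_s\}=0\qquad\text{for }k\le s<r .\tag{16}$$

Since $\Xi_ra^r-a^r\in\Lambda\mathcal H_k$, the sum (5) is the residual of an admissible law. To prove its optimality, let $h$ be generated by a single packet $s\ge k$. Such processes span $\mathcal H_k$.

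- For $r\le s$, we have $h\in\mathcal H_r$, so $\mathrm E\langle\Xi_ra^r,\Lambda h\rangle=0$ by (4).
- For $r>s$, both $h$ and $\Xi_r$ are $\mathcal G_s$-measurable, so the same expectation vanishes by (16).

Thus, (5) is orthogonal to $\Lambda\mathcal H_k$ and is the unique optimal residual.

For $s<r$, both $\Xi_sa^s$ and $\Xi_r$ are $\mathcal G_s$-measurable. Hence, (16) also gives the orthogonality at each time. Finally, on $\{\tau_k=0\}\in\mathcal F_{k+1}$, (14) yields $u^r=b^r=b^k$ for all $r>k$. If the earlier sequences are zero, all $b^r$ are zero. ∎

**Lemma 2.** *Let $D\le N$, let the weights be constant, and let $Q_K=S$. For every age that can occur, the optimal cost-to-go of the noise-free loop is bounded in $K$, and the gains of $\mu_f$ converge as $K\to\infty$.*

**Proof.** The cost-to-go at time $k$ is $x_k^{\rm T}Sx_k+\min\sum_{t\ge k}\mathrm E|e_t|^2$, which is nondecreasing in $K$. To bound it, send zero inputs for all times before $k+2D$. From time $k+D$ on, only packets $s\ge k$ are applied, so $x_{k+2D}=A^Dx_{k+D}$ is known at time $k+D$. Let all packets $s\ge k+D$ carry the inputs of the ordinary LQ trajectory that starts from $x_{k+2D}$. Then $e_t=0$ for $t\ge k+2D$. The cost-to-go matrices are therefore bounded and converge.

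The gains are obtained from these matrices through the pseudoinverse of the Hessian with respect to $U_k$. Entries $u_{k+j|k}$ with $j<d$ or $j>D$ are never applied and give zero rows and columns. Every other entry is applied with positive probability. Since $R\succ0$, the remaining block is uniformly positive definite for $K>k+D$. Hence, the pseudoinverses converge as well. ∎

## 4 EXACT MARGINS FOR TWO ADJACENT DELAYS

Let $D=d+1\le N$, $f_D=p\in(0,1)$, and $f_d=q=1-p$. Then $\pi=p$ and $M=D$. We take constant weights and $Q_K=S$, and choose input coordinates in which $\Sigma=I$. The blocks of $\Lambda$ are then $\Lambda_0=I$ and $\Lambda_i=-FA^{i-1}B$.

Consider a response from $x_0=x$. For $t\ge d$, we have

$$u_t=u_{t|t-D}+\gamma_tz_t,\qquad z_t=u_{t|t-d}-u_{t|t-D},\qquad\gamma_t=\mathbf 1\{\tau_{t-d}=d\}.$$

Put $\omega_t=(\gamma_t-q)z_t$, with $z_t=\omega_t=0$ for $t<d$. The vector $z_t$ is $\mathcal F_{t-d}$-measurable. The vector $\omega_t$ is $\mathcal F_{t+1}$-measurable and has zero mean given $\mathcal F_t$. Sorting the terms of the residual by the time at which they become known, we obtain for $t\ge d$

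$$e_t=\phi_t+a_t+qz_t+\sum_{i=0}^d\Lambda_i\omega_{t-i}.\tag{17}$$

Here, $\phi_d=0$ and $a_d=-FA^dx$. For $t>d$, we have $a_t=\Lambda_D\omega_{t-D}$, and $\phi_t$ is an $\mathcal F_{t-D}$-measurable vector that can be chosen freely through $u_{t|t-D}$.

By orthogonality, the excess cost is a constant plus

$$\sum_{t=d}^{K-1}\mathrm E\big\{|\phi_t+a_t+qz_t|^2+pq\,z_t^{\rm T}\Pi_tz_t\big\},\qquad\Pi_t=\sum_{i=0}^{\min(d,K-1-t)}\Lambda_i^{\rm T}\Lambda_i .$$

We minimize backwards in $t$. With $X_t=0$ for $t\ge K$, define

$$P_t=\Pi_t+\Lambda_D^{\rm T}X_{t+D}\Lambda_D,\qquad X_t=I-q(qI+pP_t)^{-1}.$$

At step $t$, the minimizer is $z_t=-(qI+pP_t)^{-1}(\phi_t+a_t)$, and the remaining term is $\mathrm E\{(\phi_t+a_t)^{\rm T}X_t(\phi_t+a_t)\}$. For $t>d$, the vector $a_t$ has zero mean given $\mathcal F_{t-D}$, so $\phi_t=0$ is optimal.

The recursion is monotone, and $0\preceq X_t\preceq I$. As $K\to\infty$, the matrices $P_t$ therefore converge to a solution $P\succeq I$ of

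$$P=\sum_{i=0}^d\Lambda_i^{\rm T}\Lambda_i+\Lambda_D^{\rm T}\big[I-q(qI+pP)^{-1}\big]\Lambda_D .\tag{18}$$

Along every delay pattern, the stationary loop thus satisfies

$$z_{t+D}=(\gamma_t-q)\,\Theta z_t,\qquad e_t=-pPz_t+\sum_{i=0}^d\Lambda_i\omega_{t-i},\qquad\Theta=-(qI+pP)^{-1}\Lambda_D\tag{19}$$

for $t\ge d$, and $z_t=0$ unless $t-d$ is a multiple of $D$.

**Upper bound.** For $x=Bv$, we have $z_d=\Theta v$. By (17) and (19),

$$\mathrm E|e_{d+iD}|^2\ge pq\,\mathrm E|z_{d+iD}|^2=(pq)^{i+1}|\Theta^{i+1}v|^2 .$$

According to (11), the left side is $O(\lambda^i)$ for every $v$. Hence, $pq\,\rho(\Theta)^2\le\lambda$, that is,

$$\rho(\Theta)\le\frac1{p+\sqrt p}\qquad\text{for every plant.}\tag{20}$$

**Attainment.** The plant (12), with the present value of $D$, consists of $D$ interleaved scalar LQ problems. Its feedback is $Fx_t=-\frac{\alpha S_\alpha}{1+S_\alpha}\xi_t$, where the scalar Riccati solution $S_\alpha\ge1$ is continuous in $\alpha$. Therefore,

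$$\Lambda_1=\dots=\Lambda_d=0,\qquad\Lambda_D=\frac{\alpha S_\alpha}{1+S_\alpha},$$

and rescaling the input does not change these numbers.

Choose $\alpha$ such that $\Lambda_D=1/\sqrt p$. Then (18) reads $P=1+P/(q+pP)$, whose only positive solution is $P=1+1/\sqrt p$. This gives equality in (20). Moreover, $e_t=(\gamma_t-1-\sqrt p)z_t$, so $|e_t|\ge\sqrt p\,|z_t|$. Since $u_t=\xi_{t+D}-\alpha\xi_t$, the state cannot decay unless $z_t$ does.

The factor $|\gamma_t-q|$ in (19) equals $q$ for a late packet and $p$ for an early one. On a white link with probability $p'$ of the longer delay, we obtain

$$\mathrm E'|z_{d+iD}|^m=\big(p'q^m+(1-p')p^m\big)^i\,|\Theta^iz_d|^m .$$

Over all patterns, the largest factor is $\max(p,q)$. It is smaller than $p+\sqrt p$ exactly if $(2\sqrt p-1)(\sqrt p+1)>0$. Together with (20) and its attainment, this proves our last theorem.

**Theorem 3.** *Let $f_d=1-p$ and $f_{d+1}=p$, with $0<p<1$ and $d+1\le N$. Consider the stationary controller for stabilizable, detectable plants with constant weights.*

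1. *Let the actual delays be white on $\{d,d+1\}$, with probability $p'$ of $d+1$, and let $m\ge2$. The loop is $m$-stable for every plant if and only if*
$$p'(1-p)^m+(1-p')p^m<(p+\sqrt p)^m .$$
*For $m=2$, this condition is $p'(1-2p)<p(1+2\sqrt p)$.*
2. *For every plant, the responses decay exponentially and uniformly over all delay patterns in $\{d,d+1\}$ if $p>1/4$. If $p\le1/4$, there is a plant for which this fails.*
3. *The rate $\varrho$ in (11) is attained by a single-input plant of order $d+1$.*

The conditions in parts 1 and 2 do not involve the latency $d$.

## 5 NUMERICAL EXAMPLES

The following values are obtained by evaluating the formulas above. For delays distributed uniformly on $\{0,\dots,D\}$ with $D\le N$, Theorem 1 guarantees $2$-stability for every plant up to the listed factor $\kappa$, which is rounded down.

| $D$ | $\pi$ | $\lambda$ | $M$ | guaranteed $\kappa$ |
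|---|---|---|---|---|
| 1 | 1/2 | 0.172 | 1 | 5.82 |
| 2 | 2/9 | 0.359 | 3 | 1.40 |
| 3 | 3/32 | 0.531 | 5 | 1.13 |
| 4 | 24/625 | 0.672 | 7 | 1.05 |

For two adjacent delays, Theorem 3 gives the exact thresholds at which the guarantee for all plants ends.

| design probability $p$ | critical $p'$ for $m=2$ | critical $m$ for $p'=p$ |
|---|---|---|
| 0.01 | 0.0122 | 2.09 |
| 0.1 | 0.204 | 2.97 |
| 0.2 | 0.631 | 7.59 |
| above 0.25 | none | none |

Designs for rare late packets are the fragile ones. The tolerable relative error is about $2\sqrt p$ for small $p$. For $p=0.01$, there is a plant whose optimal loop is not $3$-stable even on the correct link, although no packet is ever lost.

## 6 CONCLUSIONS

For white, nonconstant design delays and a zero default input, the optimal sequence-based LQG controller has a plant-independent margin against relative errors in the delay probabilities exactly when its buffer cannot run empty. In that case, it also has guaranteed moments above order two whenever the estimation error does, and a plant-independent number of delay samples suffices for a nearly optimal design.

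For two adjacent delays, the stability margins are exact. For wider supports, we have not shown that the constants of Theorem 1 are best possible. Determining them, and finding the analogue of the threshold $1/4$, remain open.

## References

[1] A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," *Proc. IEEE CDC*, 1998.

[2] V. Gupta, B. Sinopoli, S. Adlakha, A. Goldsmith, and R. Murray, "Receding horizon networked control," *Proc. Allerton Conference*, 2006.

[3] J. Fischer, A. Hekler, M. Dolgov, and U. D. Hanebeck, "Optimal sequence-based LQG control over TCP-like networks subject to random transmission delays and packet losses," *Proc. ACC*, 2013; arXiv:1211.3020.

[4] R. Luck and A. Ray, "An observer-based compensator for distributed delays," *Automatica*, vol. 26, 1990.

[5] J. Fischer, M. Dolgov, and U. D. Hanebeck, "On stability of sequence-based LQG control," *Proc. IEEE CDC*, 2013.

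[6] F. Rosenthal and U. D. Hanebeck, "Stability analysis of polytopic Markov jump linear systems with applications to sequence-based control over networks," *Proc. IFAC World Congress*, 2020.

[7] Z. Du, Y. Sattar, D. Ataee Tarzanagh, L. Balzano, S. Oymak, and N. Ozay, "Certainty equivalent quadratic control for Markov jump systems," arXiv:2105.12358.

[8] K. Gatsis and G. J. Pappas, "Statistical learning for analysis of networked control systems over unknown channels," arXiv:1911.03422.

[9] Z. Zhang, L. Xu, Y. Mo, and X. Wang, "Learning control for LQR with unknown packet loss rate using finite channel samples," arXiv:2501.02899.

[10] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[11] U. Shaked, "Guaranteed stability margins for the discrete-time linear quadratic optimal regulator," *IEEE Trans. Autom. Control*, vol. 31, 1986.

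[12] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[13] M. Chertkov, "Universality and control of fat tails," arXiv:2303.09635.

[14] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[15] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[16] M. L. Buzano, "Generalizzazione della diseguaglianza di Cauchy–Schwarz," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 31, 1974.
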